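# How many times can a splitting criterion change its mind on a stationary data stream?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A type-I splitting criterion certifies that an attribute has the highest expected split measure at the current sample size. This target moves as data arrive. Hence, on a stationary stream, a criterion can certify one attribute, later certify another, and be right both times. This paper determines how often that can happen. Let there be $K$ classes and at most $V$ values per attribute, and put $M=VK$ for the information gain and $M=V$ for the Gini gain. For two attributes, the largest number of reversals over the whole stream is $(\ln M/\pi)^2+O(\ln M\ln\ln M)$. For arbitrarily many attributes and the usual square-root bound, it is of order $M^{1/4}$. For the misclassification error with two classes and two attributes, it is of order $\sqrt V$. The reversals are visible in a single run: the root of an online decision tree can alternate about $(\ln M/\pi)^2$ times as the required confidence is raised.**

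***Index Terms*—Data stream, decision trees, splitting criterion, estimation bias, sign changes**

## I. Introduction

A stationary data stream is a sequence of independent, identically distributed elements. Each element has $D$ attributes and belongs to one of $K\ge2$ classes. Every attribute takes at most $V\ge 2$ values, and a split creates one child per value, so $V=2$ gives binary trees. For a set $S$ with class frequencies $\hat p_k$, the information entropy, the Gini index and the misclassification error are

$$g^E(S)=-\sum_k\hat p_k\ln\hat p_k,\qquad g^G(S)=1-\sum_k\hat p_k^2,\qquad g^M(S)=1-\max_k\hat p_k. \tag{1}$$

Let $S_n$ consist of the first $n$ elements, and let $S_{n,i,v}$ consist of those whose $i$-th attribute equals $v$. Each impurity measure $g$ defines a split measure

$$\Delta g_i(S_n)=g(S_n)-\sum_v\frac{|S_{n,i,v}|}{n}\,g(S_{n,i,v}), \tag{2}$$

called the information gain, the Gini gain and the accuracy gain, respectively. A splitting criterion with bound $\epsilon(n)$ *selects* attribute $i$ when

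$$\Delta g_i(S_n)-\Delta g_j(S_n)>\epsilon(n)\quad\text{for all } j\ne i. \tag{3}$$

This scheme comes from Domingos and Hulten [2]. Bounds valid for nonlinear split measures were derived in [3], [4] and [1]. Many have the form

$$\epsilon(n)=c/\sqrt n,\qquad c=C\sqrt{\ln(1/\delta)}, \tag{4}$$

with an additional logarithmic factor for the entropy. In [1], $C=\sqrt2$ for the accuracy gain and $C=\sqrt8$ for the Gini gain.

Jaworski, Duda and Rutkowski [1] distinguished two guarantees. A *type-I* criterion certifies that the selected attribute maximizes $m_i(n)=E[\Delta g_i(S_n)]$. A *type-II* criterion certifies that it maximizes the limit $\Delta g_i=\lim_n m_i(n)$. They noted that most published criteria are of type I. This is also the guarantee of the recent many-class criterion in [5]. The separate problem of checking a criterion repeatedly is treated in [6].

The type-II target is fixed by the stream, but the type-I target depends on $n$. This raises a question: *how many times can the type-I target change, if only leads larger than the criterion's own bound are counted?*

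The closest earlier work concerns the bias $m_i(n)-\Delta g_i$. It favors attributes with many values [7], [8], and its size has been studied for all three measures [4], [9], [10]. Crossings of the related species accumulation curves are discussed in [11]. To the author's knowledge, the number of reversals has not been studied. The contributions of this paper are as follows.

- For the information gain ($M=VK$) and the Gini gain ($M=V$), the largest number of reversals between two attributes is $(\ln M/\pi)^2+O(\ln M\ln\ln M)$ (Theorem 2). The leading term depends neither on $C$ nor on $\delta$.
- For arbitrarily many attributes and bound (4), it is of order $M^{1/4}$ (Theorem 3).
- For the accuracy gain with two classes and two attributes, it is of order $\sqrt V/c$ (Theorem 1).
- In binary trees with $\delta\le 1/e$, the Gini and misclassification criteria of [1] have no reversals (Corollary 1). The information gain can have about $(\ln K/\pi)^2$.
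- The count $(\ln M/\pi)^2$ also appears in the decisions taken on a single run (Corollaries 2 and 3).

*Remark 1:* Several classical ideas are used. Products of factors $(z-\zeta)/(z+\zeta)$, and the constant $\pi^2$ attached to them, are familiar in rational approximation [12], [13]. The Laplace transform is inverted through the Mellin transform, as in [14]. Two distributions are built from the two parts of a signed measure, as in lower bounds for entropy estimation [15]. No novelty is claimed for the bias formulas in Lemmas 1 and 2.

Section II defines and counts reversals. Section III turns to the online decision tree. Section IV gives a numerical example, and Section V contains conclusions.

## II. Reversals of the type-I choice

Attribute $i$ *leads* at $n$ if

$$m_i(n)-m_j(n)>\epsilon(n)\quad\text{for all }j\ne i. \tag{5}$$

A stream has $r$ *reversals* if there are sample sizes $n_0<\dots<n_r$ with leaders $i_0,\dots,i_r$ such that $i_l\ne i_{l-1}$ for all $l\ge1$. Since $m_i(1)=0$, no attribute leads at $n=1$. For given $V$, $K$, $g$ and $\epsilon$, let $N_2$ be the supremum of $r$ over streams with two attributes. Let $N_\infty$ be the supremum over streams with any number of attributes.

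A bound is *admissible* if, for some $\alpha\ge0$ and $c_1,c_2>0$,

$$c_1(\ln n)^\alpha\le\sqrt n\,\epsilon(n)\le c_2(\ln n)^\alpha,\qquad n\ge2. \tag{6}$$

For fixed $C$ and $\delta$, this covers (4) and the entropy bounds quoted in [1]. Constants in $O(\cdot)$ may depend on $\alpha,c_1,c_2$, but never on $V$, $K$, $n$ or the stream. For two attributes, write

$$F(n)=m_1(n)-m_2(n),\qquad d=\Delta g_1-\Delta g_2.$$

All lower bounds use *block streams*. Pair up the values and pair up the classes, so that the table of joint probabilities contains $B$ disjoint $2\times2$ blocks. For the entropy, $B=\lfloor V/2\rfloor\lfloor K/2\rfloor$. For the other measures only two classes are used, and $B=\lfloor V/2\rfloor$. A block with *weight* $p$ and *parameter* $q\in[1/2,1]$ has entries

$$\begin{pmatrix}pq&p(1-q)\\ p(1-q)&pq\end{pmatrix}. \tag{7}$$

It is *pure* if $q=1$ and *mixed* if $q=1/2$. The weights sum to $1/2$ and are common to all attributes, while the parameters may differ. Unused entries are zero.

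Row and column sums do not depend on the parameters. Hence any family of such tables belongs to one stream, in which the attributes are conditionally independent given the class. Changing a pure block to parameter $q$ lowers $\Delta g_i$ by $2p\,g(q)$, where $g(q)$ is the impurity of the distribution $(q,1-q)$.

Below, $p_{vk}$, $p_v$ and $p_k$ denote the joint and marginal probabilities for one attribute. Hats denote empirical frequencies.

### A. Misclassification error

The term $g(S_n)$ cancels in $F(n)$. For every value $v$,

$$0\le E\max_k\hat p_{vk}-\max_kp_{vk}\le\Big(\sum_k\operatorname{Var}\hat p_{vk}\Big)^{1/2}\le\sqrt{p_v/n}.$$

Summation over $v$ gives, for any $K$,

$$|F(n)-d|\le\sqrt{V/n}. \tag{8}$$

Now let $K=2$, and consider a value whose two joint probabilities are $a\ge b$. Let $Y_n$ be the count of the first cell minus the count of the second. Put $e(n)=E[Y_n^-]/n$, where $y^-=\max(-y,0)$. Then

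$$F(n)=d+\sum_{\text{values of attribute 1}}e(n)-\sum_{\text{values of attribute 2}}e(n). \tag{9}$$

**Lemma 1.** *With $t_\pm=(\sqrt a\pm\sqrt b)^2$,*

$$e(n)=\int_{t_-}^{t_+}(1-t)^{n-1}\frac{\sqrt{(t_+-t)(t-t_-)}}{2\pi t}\,dt. \tag{10}$$

*Proof:* By continuity, assume $a>b>0$. Put $t=a+b-a\zeta-b/\zeta$, so that $E[\zeta^{Y_n}]=(1-t)^n$. Cauchy's formula on the circle $|\zeta|=\sqrt{b/a}$ and integration by parts give

$$E[Y_n^-]=\frac1{2\pi\mathrm i}\oint\frac{(1-t)^n\,d\zeta}{(1-\zeta)^2}=\frac n{2\pi\mathrm i}\oint\frac{(1-t)^{n-1}\,dt}{1-\zeta}.$$

On the upper half of the circle, $t=a|1-\zeta|^2$ runs from $t_-$ to $t_+$, and $\operatorname{Im}\frac1{1-\zeta}=\sqrt{(t_+-t)(t-t_-)}/(2t)$. Combining the two conjugate halves gives (10). ∎

**Theorem 1** (Reversals of the accuracy gain)**.** *For $K=2$ and $\epsilon(n)=c/\sqrt n$ with $c\ge1$,*

$$\frac{\sqrt V}{18c}-2\le N_2\le\frac{4\sqrt V}{c}+1. \tag{11}$$

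*Proof: Upper bound.* By symmetry, assume $d\ge0$. Call a value *heavy* if $a+b>1/2$. Each attribute has at most one heavy value, and

$$0\le e(n)\le \frac{E|Y_n-EY_n|}{2n}\le\frac1{2\sqrt n}.$$

So heavy values contribute at most $1/(2\sqrt n)$ in absolute value to (9). For all other values, $t_+\le1$.

Let $I_n=\int_0^1(1-t)^{n-1}t^{-1/2}dt$. Since $I_1=2$ and $I_{n+1}/I_n=n/(n+1/2)$, this sequence decreases and $I_n\le2/\sqrt n$. Let $T_n$ have the beta distribution with parameters $1/2$ and $n$. For a value that is not heavy, (10) reads

$$\frac{e(n)}{I_n}=E[u(T_n)],\qquad u(t)=\frac1{2\pi}\sqrt{\max\Big(0,\ t_++t_--t-\frac{t_+t_-}t\Big)}.$$

The function $u$ is unimodal with supremum $\sqrt b/\pi$. The variables $T_n$ decrease stochastically, so they can be coupled with $T_1\ge T_2\ge\cdots$. Hence the sequence $e(n)/I_n$ has total variation at most $2\sqrt b/\pi$.

Let $Q(n)$ be the right side of (9), without the heavy values, divided by $I_n$. The term $d/I_n$ is nondecreasing, and $\sum\sqrt b\le\sqrt{V/2}$ for each attribute. The total decrease of $Q$ is therefore at most $(4/\pi)\sqrt{V/2}\le\sqrt V$.

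If attribute 1 leads, then $Q(n)>(c-1/2)/2\ge c/4$. If attribute 2 leads, then $Q(n)<-c/4$. So there are at most $2\sqrt V/c$ reversals from attribute 1 to attribute 2, and the upper bound follows.

*Lower bound.* Put $p=1/(8B)$ and $J=\lceil4c\sqrt B\rceil$. Let $r$ be the largest integer with $(2r+1)J\le B-1$. Since $J\le5c\sqrt B$ and $B\ge V/3$, one has $r\ge\sqrt V/(18c)-2$. Assume $r\ge1$, as otherwise there is nothing to prove.

Form groups $1,\dots,r+1$ of blocks of weight $p$. The last group has $J$ blocks, and each other group has $2J$. Let $T$ be a large integer. Group $j$ has parameter $1/2+T^{-j}$ for attribute 1 if $j$ is odd, and for attribute 2 if $j$ is even. It is pure for the other attribute.

These groups contribute at most $1/8$ to $|d|$. One further block takes the remaining weight, which is at least $3/8$. Its two parameters can therefore be chosen in $[3/4,1]$ so that $d=0$.

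Consider a value in a block with parameter $q>1/2$. The inequality $Y_n^-\le(Y_n-EY_n)^2/(4EY_n)$ gives $\sqrt n\,e(n)\le1/(4(2q-1)\sqrt n)$. On the other hand, if the weight is $p$ and $(2q-1)\sqrt n\to0$, then $Y_n/\sqrt n$ tends to a centered normal law of variance $p$, with bounded second moments. In that case $\sqrt n\,e(n)\to\sqrt{p/(2\pi)}$.

Take $n_l=T^{2l+1}$ for $0\le l\le r$, and let $T\to\infty$. Only the groups $j>l$ contribute to the limit, so

$$(-1)^l\sqrt{n_l}\,F(n_l)\to2J\sqrt{p/(2\pi)}\ge 2c/\sqrt\pi>c.$$

For large $T$, the stream has $r$ reversals. ∎

### B. Gini index and information entropy

From now on, $M=V$ for the Gini index, $M=VK$ for the entropy, and $L=\ln M$. In both cases $M/9\le B\le M$.

**Lemma 2.** *For every attribute there is a real function $\kappa_i$ on $[0,1]$ such that*

$$m_i(n)=\Delta g_i+\int_0^1(1-t)^{n-1}\kappa_i(t)\,dt, \tag{12}$$

$$|\kappa_i(t)|\le2\min(M,1/t),\qquad\Big|\int_0^1(1-t)^z\kappa_i(t)\,dt\Big|\le\frac{5M}{|z+1|}\quad(\operatorname{Re}z\ge0). \tag{13}$$

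*Proof: Gini index.* Let $\gamma$ be the Gini index of the class distribution, and let $\gamma_v$ be the Gini index given value $v$. If $v$ occurs $s\ge1$ times, the conditional expectation of $s\,g^G(S_{n,i,v})$ is $(s-1)\gamma_v$. Therefore

$$m_i(n)=\Delta g_i+\frac1n\Big[\sum_v\gamma_v\big(1-(1-p_v)^n\big)-\gamma\Big]. \tag{14}$$

This is (12) with $\kappa_i(t)=\sum_v\gamma_v\mathbf 1\{t<p_v\}-\gamma$.

*Entropy.* For $0<u<1$,

$$\frac{-u}{\ln(1-u)}=\int_0^1(1-u)^xdx=1-\sum_{j\ge1}a_ju^j,\qquad a_j=\int_0^1\Big|\binom xj\Big|\,dx.$$

Here $a_1=1/2$, $a_2=1/12$ and $\sum_j a_j=1$. Define

$$\rho(u)=\sum_{j\ge1}a_ju^{j-1}\quad(0\le u\le1),\qquad\rho(u)=1/u\quad(u\ge1).$$

Thus $\rho$ increases from $1/2$ to $1$ and then decreases to $0$. The function $w(u)=1/u-\rho(u)$ equals $-1/\ln(1-u)$ for $u<1$ and vanishes for $u\ge1$.

Let $n\hat p$ be binomial with parameters $n,p$, and let $N$ be binomial with parameters $n-1,p$. Frullani's integral $\ln(1+N)=\int_0^1(1-(1-u)^N)w(u)\,du$ gives

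$$E[\hat p\ln(n\hat p)]=p\,E\ln(1+N)=\int_0^1\big(1-(1-t)^{n-1}\big)w(t/p)\,dt.$$

The information gain is the sum of $\hat p\ln(n\hat p)$ over the cells, minus the same sums over the rows and over the columns, plus $\ln n$. The parts $p/t$ of the terms $w(t/p)$ cancel. Hence $m_i(n)=-\int_0^1(1-(1-t)^{n-1})\kappa_i(t)\,dt$, where

$$\kappa_i(t)=\sum_{v,k}\rho(t/p_{vk})-\sum_v\rho(t/p_v)-\sum_k\rho(t/p_k)+\rho(t) \tag{15}$$

and terms with zero probability are omitted. Letting $n\to\infty$ identifies the constant term and gives (12).

*The bounds.* Both $\rho(t/p)$ and $\mathbf 1\{t<p\}$ lie between $0$ and $\min(1,p/t)$, which gives the first bound in (13). For each term of $\kappa_i$, the absolute value at $0$ plus the total variation is at most $2$. There are at most $9M/4$ terms, so integration by parts gives the second bound. ∎

**Corollary 1** (Binary trees)**.** *Let $V=2$ and $\epsilon(n)\ge\sqrt{2/n}$. For the Gini gain and the accuracy gain, with any $K$ and $D$, a leader is the unique maximizer of $\Delta g_i$. In particular, there are no reversals.*

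*Proof:* By (8) and (14), $|F(n)-d|\le\sqrt{2/n}$ for every pair of attributes and every $n\ge2$. ∎

For large $M$ the situation is very different, because block streams can reproduce a large family of analytic functions. Changing a block of weight $p$ from pure to mixed adds $\omega(t/p)$ to $\kappa_i(t)$, where

$$\omega(u)=\mathbf 1\{u<1\}\ \text{ (Gini index)},\qquad\omega(u)=4\rho(2u)-2\rho(u)\ \text{ (entropy)}.$$

In both cases $\omega$ has bounded variation, vanishes for $u\ge1$, and satisfies $0\le\omega\le3$. Put

$$\phi(\lambda)=\lambda\int_0^1e^{-\lambda u}\omega(u)\,du.$$

Then $0\le\phi(\lambda)\le3\min(1,\lambda)$, and integration by parts shows that $\phi$ has bounded variation on $(0,\infty)$. Since $|(1-t)^{n-1}-e^{-nt}|\le1/n$ on $[0,1]$,

$$n\int_0^1(1-t)^{n-1}\omega(t/p)\,dt=\phi(np)+O(p). \tag{16}$$

**Lemma 3.** *Let $M$ be sufficiently large and $\eta=\pi/2+1/L$. Let $f$ be analytic near the strip $|\operatorname{Im}x|\le\eta$ and real on the real axis. Suppose that in this strip*

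$$|f(x)|\le L^{-9}\sqrt M\,e^{-|\operatorname{Re}x|/2}. \tag{17}$$

*Then some stream with two attributes has $d=0$ and*

$$\sqrt n\,F(n)=f\big(\ln(n/M)\big)+O(n^{-1/2}),\qquad1\le n\le M^2. \tag{18}$$

*Proof: Step 1: a lower bound for a transform.* For $0<\operatorname{Re}s<1$, let $\tilde\omega(s)=\int_0^\infty\omega(u)u^{s-1}du$. For the Gini index, $\tilde\omega(s)=1/s$. For the entropy, the identity $\sum_ja_j=1$ gives

$$\tilde\omega(s)=2(2^{1-s}-1)\Big(\sum_j\frac{a_j}{s+j-1}+\frac1{1-s}\Big)=\frac{2(2^{1-s}-1)}{1-s}\sum_j\frac{ja_j}{s+j-1}.$$

Every term of the last sum has positive real part. The term $j=2$ has real part at least $1/(6|s+1|^2)$. Also $|2^{1-s}-1|\ge(1-\operatorname{Re}s)\ln2$. So in both cases

$$|\tilde\omega(s)|\ge\frac{1-\operatorname{Re}s}{5(1+|s|)^3}.$$

Let $\psi(x)=e^{-x/2}\phi(e^x)$. For $|\operatorname{Im}\xi|<1/2$, its Fourier transform is

$$\hat\psi(\xi)=\int\psi(x)e^{-\mathrm i\xi x}dx=\Gamma(1-s)\,\tilde\omega(s),\qquad s=\tfrac12+\mathrm i\xi.$$

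By Stirling's formula, in the strip $|\operatorname{Im}\xi|\le1/2-1/L$,

$$1/|\hat\psi(\xi)|=O\big(L(1+|\xi|)^4e^{\pi|\xi|/2}\big).$$

*Step 2: deconvolution.* For $\xi$ in the same strip, move the integral defining $\hat f(\xi)$ to one of the lines $\operatorname{Im}x=\pm\eta$. By (17), this gives $|\hat f(\xi)|\le2L^{-8}\sqrt M e^{-\eta|\operatorname{Re}\xi|}$. Consequently

$$|\hat f(\xi)/\hat\psi(\xi)|=O\big(L^{-7}\sqrt M\,(1+|\xi|)^4e^{-|\xi|/L}\big).$$

Let $H$ be the inverse Fourier transform of $\hat f/\hat\psi$. It is real, and $\psi*H=f$. Moving the inversion integral to the lines $\operatorname{Im}\xi=\pm(1/2-1/L)$ gives

$$|H(y)|=O\big(L^{-2}\sqrt M\,e^{-(1/2-1/L)|y|}\big).$$

Put $h(y)=\sqrt M e^{y/2}H(y)$ and $p(y)=e^{-y}/M$. Then

$$\sqrt n\,f\big(\ln(n/M)\big)=\int\phi(np(y))h(y)\,dy,\qquad|h(y)|=O\big(L^{-2}Me^{|y|/L}\min(1,e^y)\big). \tag{19}$$

The range $y<-L$ contributes $O(1)$ to the integral, because $\phi\le3$. The range $y>2L$ also contributes $O(1)$, because $\phi(np(y))\le3Me^{-y}$ for $n\le M^2$.

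*Step 3: rounding to blocks.* Let $h_\pm$ be the positive and negative parts of $h$, and let $\nu_\pm(y)=\int_{-L}^yh_\pm$. For integers $1\le j\le\nu_\pm(2L)$, let $y_j^\pm$ be the first point at which $\nu_\pm=j$. Put $p_j^\pm=p(y_j^\pm)$.

By (19), there are $O(M/L)$ such points, and $j=O(L^{-2}Me^{y_j^\pm})$. Thus $p_j^\pm=O(L^{-2}/j)$, and these weights sum to $O(1/L)$. Since $0\le\nu_\pm-\lfloor\nu_\pm\rfloor<1$ and $\phi$ has bounded variation, integration by parts gives

$$\sum_j\phi(np_j^+)-\sum_j\phi(np_j^-)=\sqrt n\,f\big(\ln(n/M)\big)+O(1). \tag{20}$$

Append one weight to one of the two lists so that their sums become equal. Relation (20) remains true, because $\phi\le3$.

Make the blocks of weights $p_j^+$ mixed for attribute 1 and pure for attribute 2. Do the opposite for the weights $p_j^-$. One more block, pure for both attributes, takes the remaining weight. For large $M$ there are enough blocks, since $B\ge M/9$. The equal sums give $d=0$, and (12), (16) and (20) give (18). ∎

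Lemma 3 is now applied to a function that oscillates nearly as fast as (17) allows. Its amplitude grows slowly, which will be needed in Section III.

**Lemma 4.** *Fix $\beta>0$. For large $M$ there are a stream with two attributes and integers $2\le n_0<\dots<n_r\le M^2$, with $r\ge(L/\pi)^2-O_\beta(L\ln L)$, such that*

$$(-1)^l\sqrt{n_l}\,F(n_l)\ge L^\beta+\max_{1\le n\le n_l}(-1)^{l+1}\sqrt n\,F(n),\qquad0\le l\le r. \tag{21}$$

*Proof:* Put $U=L^{\beta+3}$ and $R=\sqrt M/(UL^{10})$. Define

$$W(x)=1+\frac R{\cosh(x/2)},\qquad\theta(x)=\frac1\eta\int_0^x\ln W(y)\,dy,$$

$$A(x)=Ue^{x/L}\Big(1+\frac{\cosh(x/2)}R\Big)^{-2},\qquad f(x)=A(x)\cos\theta(x).$$

For real $x$ and $|y|\le2\pi/3$, one has $\operatorname{Re}\cosh\frac{x+\mathrm iy}2\ge\frac12\cosh\frac x2$. Hence $\operatorname{Re}W\ge1$ there, all four functions are analytic, and

$$1\le|W(x+\mathrm iy)|\le2W(x),\qquad|A(x+\mathrm iy)|\le4A(x).$$

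For $|y|\le\eta$, integration along a vertical segment gives $|\operatorname{Im}\theta(x+\mathrm iy)|\le\ln(2W(x))$. Therefore

$$|f(x+\mathrm iy)|\le8A(x)W(x)=8U\cdot\frac{Re^{x/L}}{R+\cosh(x/2)}\cdot\frac R{\cosh(x/2)}.$$

The middle factor is at most $2e$, as is seen by treating $x\le L$ and $x>L$ separately and using $R\le e^{L/2}$. So $|f(x+\mathrm iy)|=O(URe^{-|x|/2})$, and (17) holds for large $M$. Take the stream given by Lemma 3.

Let $X=2\ln(R/L)=L-O_\beta(\ln L)$. For all real $x\le X$,

$$(\ln A)'(x)=\frac1L-\frac{\sinh(x/2)}{R+\cosh(x/2)}\ge\frac1{2L}. \tag{22}$$

On $[-X,X]$ one has $U/11\le A\le eU$, $|f'|=O(UL)$ and $(X-|x|)/(2\eta)\le\theta'(x)\le L$. In particular,

$$\theta(X)-\theta(-X)\ge\frac{X^2}{2\eta}=\frac{L^2}\pi-O_\beta(L\ln L).$$

List the points of $[-X,X]$ at which $\theta$ is a multiple of $\pi$. Delete the first one or two so that the remaining points $x_0<\dots<x_r$ satisfy $\cos\theta(x_l)=(-1)^l$. Then $r$ is as large as claimed. Define $x_l'\in[-X,X]$ by $\theta(x_l')=\theta(x_l)-\pi/2$. Since $x_l-x_l'\ge1/L$, (22) gives

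$$A(x_l)-A(x_l')\ge U/(22L^2)=L^{\beta+1}/22. \tag{23}$$

Put $n_l=\lfloor Me^{x_l}\rfloor$. Since $Me^{-X}=U^2L^{22}$, this rounding moves $x_l$ by $O(U^{-2}L^{-22})$. Hence the $n_l$ increase strictly, and (18) gives $(-1)^l\sqrt{n_l}F(n_l)=A(x_l)+O(1)$.

Finally, $(-1)^{l+1}f(x)\le A(x_l')$ for every $x\le x_l$. For $x\le x_l'$ this follows from (22), and on $[x_l',x_l]$ the left side is nonpositive. So the maximum in (21) is at most $A(x_l')+O(1)$, and (23) completes the proof. ∎

The main result states that this construction is asymptotically optimal.

**Theorem 2** (Reversals of the Gini gain and the information gain)**.** *For every admissible bound, as $M\to\infty$,*

$$N_2=\Big(\frac{\ln M}\pi\Big)^2+O(\ln M\,\ln\ln M). \tag{24}$$

*Proof: Lower bound.* Apply Lemma 4 with $\beta=\alpha+1$. The maximum in (21) is nonnegative, because $F(1)=0$. Moreover, $\sqrt{n_l}\,\epsilon(n_l)\le c_2(2L)^\alpha<L^\beta$ for large $M$. So the two attributes lead alternately at $n_0,\dots,n_r$.

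*Upper bound.* For $\operatorname{Re}z>0$, let

$$\Phi(z)=d+\int_0^1(1-t)^z\big(\kappa_1(t)-\kappa_2(t)\big)dt,$$

so that $F(n)=\Phi(n-1)$. By (13), $|\Phi(z)-d|$ is at most $4(1+L)$ and at most $10M/|z|$. With $\Lambda=4L+14$, it follows that

$$|\Phi(z)-d|\le\Lambda M/|z+M|. \tag{25}$$

Consider $r$ reversals and put $z_l=n_l-1\ge1$. The numbers $\Phi(z_l)$ alternate in sign. By (6), $|\Phi(z_l)|\ge c_0z_l^{-1/2}$ for a constant $c_0>0$. After deleting the last point if necessary, assume that $d\,\Phi(Z)\le0$, where $Z=z_r$. Then (25) gives $|d|\le\Lambda M/(Z+M)$. Hence the function

$$\Psi(z)=\frac{\Phi(z)(z+M)(Z+M)}{2\Lambda M\,(z+Z+M)}$$

satisfies, in the right half-plane,

$$|\Psi(z)|\le\frac{(Z+M)+|z+M|}{2|z+Z+M|}\le1.$$

At the points $z_l$, one has $|\Psi(z_l)|\ge\frac{c_0}{4\Lambda}z_l^{-1/2}(1+z_l/M)$. With $s_l=\ln(z_l/M)$, this implies

$$-\ln|\Psi(z_l)|\le\tfrac12(L-|s_l|)+\ln(4\Lambda/c_0). \tag{26}$$

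The function $\Psi$ has a zero $\zeta_j$ in every interval $(z_{j-1},z_j)$. By the Schwarz lemma, $|\Psi(z)|\le\prod_j|z-\zeta_j|/|z+\zeta_j|$. At $z=z_l$, each factor increases when $\zeta_j$ is moved to the endpoint of its interval that is farther from $z_l$. Thus

$$-\ln|\Psi(z_l)|\ge\sum_{j\ne l}\ln\frac{z_l+z_j}{|z_l-z_j|}=\sum_{j\ne l}\ \sum_{k\ge1\text{ odd}}\frac2k\,e^{-k|s_l-s_j|}. \tag{27}$$

Define

$$G(s)=\sum_{k\le L,\ k\text{ odd}}\frac2k\,e^{-k|s|},\qquad P(s)=\sum_{j=0}^rG(s-s_j).$$

Then $G(0)=O(\ln L)$ and $\int G=\pi^2/2-O(1/L)$. By (26) and (27), there is $L'=L+O(\ln L)$ such that

$$0\le P(s)\le\tfrac12(L'-|s|) \tag{28}$$

at each of the points $s_0,\dots,s_r$. Between consecutive points $P$ is convex, while the right side of (28) is concave. Therefore (28) holds on all of $[s_0,s_r]$.

Outside this interval, $P(s_r+u)\le e^{-u}P(s_r)$ and $P(s_0-u)\le e^{-u}P(s_0)$ for $u\ge0$. Integration over the real line gives

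$$(r+1)\Big(\frac{\pi^2}2-O(1/L)\Big)=\int P\le\frac{L'^2}2+L'.$$

Hence $r\le(L/\pi)^2+O(L\ln L)$. ∎

The stream used for the lower bound has $d=0$, but this is inessential. Its finitely many strict leads survive a small change of one block parameter. After such a change $d\ne0$, and every second leader is wrong in the type-II sense.

### C. Many attributes

With many attributes the lead can pass to a new attribute each time, and the count becomes polynomial.

**Theorem 3** (Reversals among arbitrarily many attributes)**.** *For the Gini gain and the information gain, and for every admissible bound, as $M\to\infty$,*

$$N_\infty=\Theta\big(M^{1/4}(\ln M)^{-\alpha/2}\big). \tag{29}$$

*Proof: Upper bound.* Let $\mu_i(z)$ be the right side of (12) with $n-1$ replaced by a real number $z\ge1$. Substitute $1-t=e^{-u}$ and note that $e^{-u}/t\le1/u$. By (13), for $j=1,2$,

$$|\mu_i^{(j)}(z)|\le2\int_0^\infty e^{-zu}u^j\min(M,1/u)\,du\le4z^{-j}\min(1,M/z).$$

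Fix an interval $[Z,2Z)$, where $Z$ is a power of two. Put $a=4\min(1,M/Z)$, and let $\epsilon_Z$ be the minimum of $\epsilon(z+1)$ over the integers $z$ in it. On this interval the functions $\tilde\mu_i(z)=\mu_i(z)+az^2/(2Z^2)$ are convex, and $|\tilde\mu_i'|\le3a/Z$.

Put $z_l=n_l-1$ and $\sigma_l=\tilde\mu_{i_l}'(z_l)$. If $z_l$ and $z_{l+1}$ both lie in the interval, then (5) and convexity give

$$2\epsilon_Z<\big[\tilde\mu_{i_{l+1}}(z_{l+1})-\tilde\mu_{i_{l+1}}(z_l)\big]-\big[\tilde\mu_{i_l}(z_{l+1})-\tilde\mu_{i_l}(z_l)\big]\le(\sigma_{l+1}-\sigma_l)(z_{l+1}-z_l).$$

Over all such $l$, the two factors on the right sum to at most $6a/Z$ and $Z$, respectively. By the Cauchy–Schwarz inequality, the number of such $l$ is at most

$$\sqrt{3a/\epsilon_Z}=O\big(\min(1,M/Z)^{1/2}Z^{1/4}(\ln2Z)^{-\alpha/2}\big).$$

The sum over $Z$ is $O(M^{1/4}L^{-\alpha/2})$.

It remains to count reversals that cross between intervals. By (13), $|m_i(n)-\Delta g_i|\le5M/n$. So beyond a sample size of order $M^2$, only a unique maximizer of $\Delta g_i$ can lead. There are therefore $O(L)$ crossing reversals.

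*Lower bound.* Take $B-1$ light blocks of weight $p=1/(20(B-1))$ and one heavy block of weight $9/20$. The function

$$\chi(\lambda)=\frac{\phi(\lambda)}{20\lambda}=\frac1{20}\int_0^1e^{-\lambda u}\omega(u)\,du$$

is positive, strictly decreasing, Lipschitz and at most $3/20$. Write $\chi([1,2])=[u_0,u_0+u_1]$.

Attributes are indexed by multiples $\tau\in[0,1]$ of $1/(B-1)$. Attribute $\tau$ has a fraction $\tau$ of its light blocks mixed and the rest pure. The parameter $q$ of its heavy block solves

$$0.9\,g(q)=0.1\,(1-\tau)\,g(1/2)+u_0\tau+u_1\tau^2/2.$$

A solution exists because $g(1/2)\ge1/2$ and $u_0+u_1\le3/20$. With this choice, $\Delta g_\tau$ equals a constant minus $u_0\tau+u_1\tau^2/2$.

The parameter of the heavy block affects only a bounded number of terms of $\kappa_\tau$, so it changes the bias by $O(1/n)$. By (16), up to a term common to all attributes,

$$m_\tau(n)=\tau\big(\chi(np)-u_0\big)-u_1\tau^2/2+O(1/n).$$

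For each $\tau$, choose an integer $n\in[1/p,2/p]$ with $\chi(np)=u_0+u_1\tau+O(1/M)$. Then $n=\Theta(M)$ and, for every $\tau'$,

$$m_\tau(n)-m_{\tau'}(n)=u_1(\tau-\tau')^2/2+O(1/M).$$

Keep a grid of attributes whose spacing is a sufficiently large constant multiple of $\sqrt{\epsilon(M)}$. Each of them leads at its own $n$. Their number is of order $\epsilon(M)^{-1/2}$, which proves (29). ∎

## III. Consequences for the Online Decision Tree

Section II concerns expected values. This section transfers Theorem 2 to the decisions made on one realization of a stream with two attributes, for the Gini gain or the information gain. McDiarmid's inequality [16] is used in the following form.

**Lemma 5.** *Let $Y$ be a function of $n$ independent variables that changes by at most $b$ when one variable is replaced. Then $\Pr(|Y-EY|>x)\le2\exp(-2x^2/(nb^2))$.*

Insert one element into a sample of size $n-1$. The sum $\sum_v|S_v|\,g(S_v)$ over the children then increases by a number in $[0,2]$ for the Gini index, and in $[0,1+\ln n]$ for the entropy. This holds for every $V$, because only one child is affected. Hence

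$$\hat F(n)=\Delta g_1(S_n)-\Delta g_2(S_n)$$

satisfies Lemma 5 with $b=4/n$ and $b=2(1+\ln n)/n$, respectively. Since $\hat F(1)=0$, a union bound over $n\ge2$ shows that, with probability at least $1-\delta$,

$$|\hat F(n)-F(n)|\le\epsilon_\delta(n):=(1+\ln n)\sqrt{\frac{8\ln(2n^2/\delta)}n}\quad\text{for all }n. \tag{30}$$

Suppose first that (3) is checked after every element for the whole life of the stream. Trees that revisit their splits [17] perform repeated checks of a similar kind.

**Corollary 2** (Observed changes of the selected attribute)**.**

*i) Fix $\delta$ and use the bound $2\epsilon_\delta$. On every stream, with probability at least $1-\delta$, all selections are correct in the type-I sense, and the selected attribute changes at most $(L/\pi)^2+O(L\ln L)$ times.*

*ii) For every admissible bound, including $2\epsilon_\delta$, there is a stream on which the selected attribute changes at least $(L/\pi)^2-O(L\ln L)$ times with probability at least $1-1/M$.*

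*Proof:* On the event (30), an attribute selected with the bound $2\epsilon_\delta$ leads with respect to $\epsilon_\delta$. This bound is admissible with $\alpha=3/2$, so Theorem 2 gives i).

Next, use (30) with $1/M$ in place of $\delta$. With probability at least $1-1/M$,

$$\sqrt n\,|\hat F(n)-F(n)|=O(L^{3/2})\quad\text{for all }n\le M^2. \tag{31}$$

On this event, for the stream of Lemma 4 with $\beta=\alpha+2$, the two attributes are selected alternately at $n_0,\dots,n_r$. ∎

Thus a correction for repeated testing does not remove the reversals. Moreover, by the comment after Theorem 2, no admissible bound is of type II for all $M$.

The Online Decision Tree of [1] splits its root the first time that (3) holds. With bound (4), the root depends on $C$ and $\delta$ only through $c$. One might expect a stricter test to replace a hasty choice once and then keep the new one. This is false.

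**Corollary 3** (Dependence of the root on the confidence level)**.** *For large $M$ there are a stream and numbers $0<c^{(0)}<\dots<c^{(r)}$, with $r\ge(L/\pi)^2-O(L\ln L)$, such that the following holds with probability at least $1-1/M$. For every $l$, the tree with bound $c^{(l)}/\sqrt n$ splits its root on attribute 1 if $l$ is even, and on attribute 2 if $l$ is odd.*

*Proof:* Apply Lemma 4 with $\beta=2$, and put $c^{(l)}=(-1)^l\sqrt{n_l}F(n_l)-L^2/2$. By (21), these numbers are positive and increasing. On the event (31),

$$(-1)^l\sqrt{n_l}\,\hat F(n_l)>c^{(l)},\qquad(-1)^{l+1}\sqrt n\,\hat F(n)<c^{(l)}\quad\text{for all }n\le n_l.$$

So the root is split no later than $n_l$, and on the stated attribute. ∎

## IV. A Numerical Example

The following values come from formula (14), not from simulation. Consider the Gini gain and a two-class block stream with one block of weight $0.175$, $2400$ blocks of weight $10^{-4}$ and $42500$ blocks of weight $2\cdot10^{-6}$. Thus $V=89802$. The blocks of weight $10^{-4}$ are mixed for attribute 1 and pure for attribute 2, and the other blocks are the opposite.

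With $u(n,p)=1-(1-(1-p)^n)/(np)$,

$$F(n)=0.175\,u(n,0.175)-0.24\,u(n,10^{-4})+0.085\,u(n,2\cdot10^{-6}).$$

Table I compares $F(n)$ with the Gini bound $\sqrt{8\ln(1/\delta)/n}$ of [1] for $\delta=0.1$.

**TABLE I.** Two reversals on a stationary stream.

| $n$ | $F(n)$ | $\epsilon(n)$ | leader |
|---|---|---|---|
| $5\cdot10^3$ | $0.124$ | $0.061$ | attribute 1 |
| $10^5$ | $-0.033$ | $0.014$ | attribute 2 |
| $10^7$ | $0.016$ | $0.0014$ | attribute 1 |

Here $d=0.02$, so attribute 1 is the type-II choice. It leads after five thousand elements, but with twenty times more data it trails by more than twice the bound.

## V. Conclusions

The attribute certified by a type-I criterion can change repeatedly without any concept drift. For the information gain and the Gini gain, the largest number of reversals is asymptotically $(\ln M/\pi)^2$ between two attributes. Under bound (4) it is of order $M^{1/4}$ among arbitrarily many attributes. For the two-class misclassification error it is of order $\sqrt V/c$ already between two attributes. The binary Gini and misclassification criteria of [1] have no reversals when $\delta\le1/e$.

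These are worst-case results. The error term in (24) has not been optimized, and the formula should not be read as a prediction for small $M$ or for typical data. Two questions remain open: the leading constant for a fixed number $D\ge3$ of attributes, and the count for the misclassification error with multiway splits and more than two classes.

## References

[1] M. Jaworski, P. Duda, and L. Rutkowski, "New splitting criteria for decision trees in stationary data streams," *IEEE Transactions on Neural Networks and Learning Systems*, vol. 29, no. 6, pp. 2516–2529, 2018.

[2] P. Domingos and G. Hulten, "Mining high-speed data streams," in *Proc. 6th ACM SIGKDD*, 2000, pp. 71–80.

[3] L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski, "Decision trees for mining data streams based on the McDiarmid's bound," *IEEE Transactions on Knowledge and Data Engineering*, vol. 25, no. 6, pp. 1272–1279, 2013.

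[4] R. De Rosa and N. Cesa-Bianchi, "Splitting with confidence in decision trees with application to stream mining," in *Proc. IJCNN*, 2015. Extended version by R. De Rosa, arXiv:1604.03278.

[5] P.-H. Pham et al., "MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound," arXiv:2605.11617, 2026.

[6] S. I. Amoukou, S. Mishra, and M. Veloso, "Correcting split selection in online decision trees via anytime-valid inference," arXiv:2605.31239, 2026.

[7] A. P. White and W. Z. Liu, "Bias in information-based measures in decision tree induction," *Machine Learning*, vol. 15, pp. 321–329, 1994.

[8] A. Dobra and J. Gehrke, "Bias correction in classification tree construction," in *Proc. ICML*, 2001, pp. 90–97.

[9] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, pp. 1191–1253, 2003.

[10] V. Nedelko, "Exact and empirical estimation of misclassification probability," arXiv:1408.3332, 2014.

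[11] R. Lande, P. J. DeVries, and T. R. Walla, "When species accumulation curves intersect: implications for ranking diversity using small samples," *Oikos*, vol. 89, pp. 601–605, 2000.

[12] D. J. Newman, "Rational approximation to $|x|$," *Michigan Mathematical Journal*, vol. 11, pp. 11–14, 1964.

[13] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, vol. 38, pp. 1227–1248, 2017.

[14] C. L. Epstein and J. Schotland, "The bad truth about Laplace's transform," *SIAM Review*, vol. 50, no. 3, pp. 504–520, 2008.

[15] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Transactions on Information Theory*, vol. 62, no. 6, pp. 3702–3720, 2016.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989, pp. 148–188.

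[17] C. Manapragada, G. I. Webb, and M. Salehi, "Extremely fast decision tree," in *Proc. 24th ACM SIGKDD*, 2018, pp. 1953–1962.
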